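# Convergence of Second-Order Conditions for Augmented Lagrangians with General Augmenting Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider programs with twice continuously differentiable equality and inequality constraints. We ask whether a feasible limit of approximate second-order points of the augmented Lagrangian problems satisfies the weak second-order necessary condition, when the multiplier parameters are bounded and the penalty parameters tend to infinity. Under the linear independence constraint qualification, the answer is yes for every convex augmenting function, which settles a question of Huang and Yang. For finite convex augmenting functions, the second-order cone-continuity property is enough. Our main theorem gives a necessary and sufficient condition on a finite convex augmenting function for convergence to hold for all programs that satisfy an error bound on each face of the feasible set. For $\sum_j|u_j|^{p_j}$ with at least two terms, the condition says that the exponents have a common value in $\{1\}\cup[2,\infty)$. For three times continuously differentiable programs, the exact requirement on this function is that all $p_j=1$ or $2\le\min p_j\le\max p_j<\frac32\min p_j$.

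**Key words:** augmented Lagrangian, augmenting function, constraint qualification, error bound, second-order optimality condition

## 1. Introduction

The quadratic augmented Lagrangian of Rockafellar [13] was extended to convex augmenting functions in [14] and to nonconvex ones in [8]. For duality, the choice of the augmenting function matters little: if the objective is bounded below, the zero duality gap property does not depend on it ([9], Remark 2.2). Numerical methods, however, usually deliver only points that satisfy necessary optimality conditions of the augmented Lagrangian problems. One therefore needs to know whether these conditions pass to the limit.

Huang and Yang [9] proved that the second-order conditions do so under the linear independence constraint qualification (LICQ) in two cases. Their Theorem 3.2 treats the quadratic augmenting function with equality and inequality constraints. Their Theorem 3.3 treats a convex augmenting function with equality constraints only. They left open the case of a convex augmenting function with both kinds of constraints. Some generalized augmented Lagrangians were analyzed in [10], again for equality constraints.

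Later work has weakened the constraint qualification, mainly for the quadratic augmenting function. The Mangasarian–Fromovitz constraint qualification (MFCQ) together with a weak constant rank condition was used in [1]. Andreani, Haeser, Ramos and Silva [5] replaced this pair by the second-order cone-continuity property (CCP2). Andreani, Haeser, Prado, Schuverdt and Secchin [3] then showed that a strengthened error bound suffices, with no constant rank assumption. A further sufficient condition appears in [2], and a quadratic–quartic penalty is studied in [11]. To our knowledge, the question in [9] has not been answered, and it has not been determined which augmenting functions share the behavior found in [3].

In this paper, we address both points, for feasible limit points, bounded multiplier parameters and penalty parameters tending to infinity. Section 2 answers the question in [9] affirmatively under LICQ, and under CCP2 if the convex augmenting function is finite near the origin. That part is a short reduction to an argument from [5].

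Section 3 contains the main result, Theorem 3.2. When only an error bound on the faces of the feasible set is assumed, the augmenting function does matter. We characterize the finite convex augmenting functions for which convergence holds for all such $C^2$ programs. Every norm qualifies, and so does every convex augmenting function of the Euclidean norm. With two or more constraints, the continuously differentiable function $\sum_j|u_j|^{3/2}$ does not. For sums of powers, Theorem 3.3 also gives the exact answer for $C^3$ programs.

## 2. Convergence for Arbitrary Augmenting Functions

Consider the constrained program

$$\text{(CP)}\qquad \inf f(x)\quad\text{s.t.}\quad g_j(x)\le0,\ j\in I,\qquad g_j(x)=0,\ j\in E,$$

where $I=\{1,\dots,m_1\}$, $E=\{m_1+1,\dots,m\}$, and $f,g_j:R^n\to R$ are $C^2$. Put $g=(g_1,\dots,g_m)$ and $K=R_-^{m_1}\times\{0\}$. The feasible set is $X_0=\{x:g(x)\in K\}$. We write $|\cdot|$ for the Euclidean norm and $L(x,\mu)=f(x)+\langle\mu,g(x)\rangle$. Derivatives of $L$ are taken in $x$.

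For $x\in X_0$, let $A(x)=\{j:g_j(x)=0\}$. Given $\bar x\in X_0$, put $\bar A=A(\bar x)$ and

$$\Lambda=\{\mu:\mu_j\ge0\ (j\in I),\ \mu_j=0\ (j\notin\bar A)\},\qquad S(x)=\{d:\nabla g_j(x)d=0,\ j\in\bar A\}.$$

A *Lagrange multiplier* is a $\mu\in\Lambda$ with $\nabla L(\bar x,\mu)=0$. The *weak second-order condition* (WSOC) holds at $\bar x$ if some Lagrange multiplier satisfies

$$d^T\nabla^2L(\bar x,\mu)d\ge0,\qquad d\in S(\bar x).\tag{1}$$

This is the second-order condition used in [9].

An *augmenting function* is an lsc, level-bounded function $\sigma:R^m\to[0,+\infty]$ that vanishes exactly at $0$. The augmented Lagrangian is

$$l(x,y,r)=\inf\{f(x)-\langle y,u\rangle+r\sigma(u):g(x)+u\in K\}.\tag{2}$$

If $\sigma$ is convex, then for each $\delta>0$ there is $c_\delta>0$ with

$$\sigma(u)\ge c_\delta|u|\qquad\text{whenever }|u|\ge\delta.\tag{3}$$

Since $l$ need not be differentiable, we express its second-order condition without derivatives.

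**DEFINITION 2.1.** Let $\varepsilon\ge0$. A point $x$ with $\varphi(x)$ finite is an *$\varepsilon$-second-order point* of $\varphi$ if, for some $a$ with $|a|\le\varepsilon$, it locally minimizes $x'\mapsto\varphi(x')-\langle a,x'\rangle+\varepsilon|x'-x|^2$.

A sequence $(x^k,y^k,r_k)$ is *admissible* if $\{y^k\}$ is bounded, $r_k\to+\infty$, $x^k\to\bar x\in X_0$, and $x^k$ is an $\varepsilon_k$-second-order point of $l_k=l(\cdot,y^k,r_k)$ with $\varepsilon_k\to0$.

Local minimizers are $0$-second-order points. If $\varphi$ is $C^2$ and $\varepsilon>0$, every point with $|\nabla\varphi|\le\varepsilon$ and $\nabla^2\varphi\succeq-\varepsilon\,\mathrm{Id}$ is an $\varepsilon$-second-order point. The quadratic augmented Lagrangian has a piecewise quadratic second-order expansion. Hence, for $r_k\ge1$, the points in Theorem 3.2 of [9] are $\varepsilon$-second-order points for all $\varepsilon>0$.

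Let $x^k$ be an $\varepsilon_k$-second-order point of $l_k$, with vector $a^k$, and let $u^k$ attain the infimum in (2) at $x^k$. Put

$$f_k(x)=f(x)-\langle a^k,x\rangle+\varepsilon_k|x-x^k|^2.$$

Then, for all $x$ near $x^k$ and all $u$ with $g(x)+u\in K$,

$$f_k(x)-\langle y^k,u\rangle+r_k\sigma(u)\ \ge\ f_k(x^k)-\langle y^k,u^k\rangle+r_k\sigma(u^k).\tag{4}$$

This inequality takes the place of an explicit formula for $l$.

**LEMMA 2.1.** *Let $\sigma$ be convex and $(x^k,y^k,r_k)$ admissible. Suppose that $\sigma$ is finite near $0$, or that MFCQ holds at $\bar x$. Then $u^k$ exists for large $k$, and $u^k\to0$.*

*Proof.* By (3), the function $r_k\sigma-\langle y^k,\cdot\rangle$ is coercive for large $k$, so $u^k$ exists. Let $q_k=r_k\sigma(u^k)-\langle y^k,u^k\rangle$. By (3) again, it suffices to show that $\limsup q_k/r_k\le0$.

If $\sigma$ is finite near $0$, it is continuous at $0$. Comparing $u^k$ with $u=g(\bar x)-g(x^k)\to0$ in (2) gives the claim.

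Under MFCQ, the gradients $\nabla g_j(\bar x)$, $j\in E$, are linearly independent. Moreover, some $\bar d$ satisfies $\nabla g_j(\bar x)\bar d=0$ for $j\in E$ and $g_j(\bar x)+\nabla g_j(\bar x)\bar d<0$ for $j\in I$. Hence there are $d^k\to\bar d$ such that, for large $k$, $g_j(x^k)+\nabla g_j(x^k)d^k$ is zero for $j\in E$ and negative for $j\in I$.

The implicit function theorem gives a $C^1$ arc with $x(0)=x^k$, $x'(0)=d^k$ and $g_j(x(t))=(1-t)g_j(x^k)$ for $j\in E$. For small $t>0$ we also have $g_j(x(t))\le(1-t)g_j(x^k)$ for $j\in I$. Thus $g(x(t))+(1-t)u^k\in K$. Since $\sigma((1-t)u^k)\le(1-t)\sigma(u^k)$, inequality (4) gives $tq_k\le f_k(x(t))-f_k(x^k)$. Therefore $q_k\le\nabla f_k(x^k)d^k$, and the right side is bounded. □

The next lemma uses the penalty argument by which the sequential second-order condition of [5] is derived.

**LEMMA 2.2 (Second-order condition).** *Let $\sigma$ be any augmenting function, and let $y^k$ and $r_k>0$ be arbitrary. Let $x^k$ be an $\varepsilon_k$-second-order point of $l_k$, where $\varepsilon_k\to0$ and $x^k\to\bar x\in X_0$. Suppose that the infimum in (2) is attained at $u^k\to0$. Then there are $\hat x^k\to\bar x$, $\mu^k\in\Lambda$ and $\delta_k\to0$ with*

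$$|\nabla L(\hat x^k,\mu^k)|\le\delta_k,\qquad d^T\nabla^2L(\hat x^k,\mu^k)d\ge-\delta_k|d|^2\quad(d\in S(\hat x^k)).\tag{5}$$

*Proof.* Fix a large $k$. By (4), $x^k$ minimizes $f_k$ subject to $g(x)+u^k\in K$ on a small closed ball $B$ centered at $x^k$. We may assume that $g_j+u_j^k<0$ on $B$ for $j\notin\bar A$. Put $h_j=g_j+u_j^k$ for $j\in E$ and $h_j=(g_j+u^k_j)^+$ for $j\in I$.

Let $x_i$ minimize the $C^2$ function $f_k+|\cdot-x^k|^4+i\sum_jh_j^4$ over $B$. Every cluster point of $\{x_i\}$ satisfies $g(x)+u^k\in K$ and $f_k(x)+|x-x^k|^4\le f_k(x^k)$. Hence $x_i\to x^k$.

For large $i$, the gradient of the penalized function at $x_i$ is therefore zero, and its Hessian is positive semidefinite. Put $\mu_j=4ih_j(x_i)^3$, so that $\mu\in\Lambda$. The Hessian of $i\sum_jh_j^4$ is $\sum_j\mu_j\nabla^2g_j(x_i)$ plus a quadratic form vanishing on $S(x_i)$. For $i$ large enough, $\hat x^k=x_i$ lies within $1/k$ of $x^k$ and satisfies (5) with $\delta_k=2\varepsilon_k+1/k$. □

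Let $Q(x)$ be the set of pairs $(\sum_j\mu_j\nabla g_j(x),H)$, where $\mu\in\Lambda$, $H$ is symmetric, and $H\preceq\sum_j\mu_j\nabla^2g_j(x)$ on $S(x)$. Following [5], *CCP2* holds at $\bar x$ if $\limsup_{x\to\bar x}Q(x)\subset Q(\bar x)$. It is shown in [5] that CCP2 follows from the constant rank constraint qualification. It also follows from MFCQ combined with local constancy of the rank of $\{\nabla g_j(x)\}_{j\in\bar A}$. In particular, it follows from LICQ.

**THEOREM 2.1.** *Under the assumptions of Lemma 2.2, if CCP2 holds at $\bar x$, then WSOC holds at $\bar x$. In particular, let $\sigma$ be convex and let $\bar x$ be the limit of an admissible sequence. Then WSOC holds at $\bar x$ in each of the following cases:*

(a) *MFCQ and CCP2 hold at $\bar x$, for instance LICQ holds;*

(b) *$\sigma$ is finite near $0$ and CCP2 holds at $\bar x$.*

*Proof.* By (5),

$$\big(\nabla L(\hat x^k,\mu^k)-\nabla f(\hat x^k),\ -\nabla^2f(\hat x^k)-\delta_k\mathrm{Id}\big)\in Q(\hat x^k).$$

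CCP2 gives $(-\nabla f(\bar x),-\nabla^2f(\bar x))\in Q(\bar x)$, which is WSOC. Cases (a) and (b) follow from Lemma 2.1. □

*Remark 2.1.* Case (a) answers the question in [9], also for extended-valued $\sigma$, and contains Theorem 3.2 of that paper. If $m_1=0$, then $u^k=-g(x^k)\to0$ automatically. The first assertion then needs neither convexity of $\sigma$ nor any restriction on $y^k$ and $r_k$. The conditions assumed in Theorem 3.3 of [9] are the special case $\hat x^k=x^k$, $\delta_k=0$ of (5).

## 3. Convergence Under an Error Bound

In this section, $\sigma$ is a finite convex augmenting function. For $E\subset J\subset\bar A$, let $X_J=\{x\in X_0:g_j(x)=0,\ j\in J\}$. We say that the *facial error bound* (FEB) holds at $\bar x$ if there is $\kappa>0$ such that, for all these $J$ and all $x$ near $\bar x$,

$$\operatorname{dist}(x,X_J)\le\kappa\Big(\sum_{j\in J}|g_j(x)|+\sum_{j\notin J}g_j^+(x)\Big).\tag{6}$$

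The idea of using a strengthened error bound for second-order convergence is due to [3]. We have stated such a condition in the form we need, and we use no result of [3].

For equality constraints, FEB is the usual local error bound. The relaxed constant rank constraint qualification implies FEB, because it is inherited by the system defining each $X_J$ and implies a local error bound [12]. The system $x_2=0$, $x_1x_2=0$ satisfies FEB at the origin, although it has neither constant rank nor MFCQ there.

We say that $\sigma$ has the *$C^q$ convergence property* if the following holds for every $n$, every $m_1\in\{0,\dots,m\}$ and every program (CP) with $C^q$ data: whenever FEB holds at the limit of an admissible sequence, so does WSOC.

### 3.1. REGULAR AUGMENTING FUNCTIONS

For $r>0$ and $v\ne0$, define

$$\Gamma_r(v)=\sup_{t\in R}\{t-r\sigma(tv)\}.$$

This is the difference between the optimal value and the dual function at $(0,r)$ for the one-variable program $\inf\{-t:-tv=0\}$.

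By (3), for large $r$ and $\frac12\le|v|\le\frac32$, the supremum is attained, and all maximizers lie in an interval $[0,T_r]$ with $T_r\to0$ as $r\to+\infty$. In particular, $\Gamma_r$ is finite, nonnegative and continuous on this annulus.

**DEFINITION 3.1.** The function $\sigma$ is *regular* if it has the following two properties.

(R1) There is $c>0$ such that $\langle w,u\rangle\ge c|w||u|$ for all $u$ near $0$ and all $w\in\partial\sigma(u)$.

(R2) For each $\delta>0$ there is $r_0$ such that, for all $r\ge r_0$ and all unit vectors $e$, the function $\Gamma_r+\delta|\cdot|^2$ is convex on the ball $\{v:|v-e|<\frac12\}$.

Since $\Gamma_r(v)=r\Gamma_1(rv)$, (R2) is a condition on the single function $\Gamma_1$. When $\Gamma_1$ is $C^2$, it reads $\nabla^2\Gamma_1(v)\succeq-o(|v|^{-3})\,\mathrm{Id}$ as $|v|\to\infty$.

**PROPOSITION 3.1.**

(a) *If $\sigma\ge a|\cdot|$ for some $a>0$, then $\sigma$ is regular.*

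(b) *If $\sigma(u)=\phi(|u|)$, then $\sigma$ is regular.*

(c) *Let $\sigma$ be positively homogeneous of degree $p>1$. Then $\sigma$ is regular iff it has a locally Lipschitz gradient on $R^m\setminus\{0\}$.*

(d) *Let $m\ge2$ and $p_j\ge1$. Then $\sum_j|u_j|^{p_j}$ is regular iff the $p_j$ have a common value in $\{1\}\cup[2,\infty)$.*

*Proof.* Recall that $\langle w,u\rangle\ge\sigma(u)$ for $w\in\partial\sigma(u)$.

(a) Local boundedness of $\partial\sigma$ gives (R1). For large $r$, $\Gamma_r=0$ on the annulus.

(b) Subgradients at $u\ne0$ are positive multiples of $u$, which gives (R1). On the annulus, $\Gamma_r$ is the supremum of the functions $v\mapsto t/|v|-r\phi(t)$ with $0\le t\le\frac32T_r$. Their Hessians are $O(T_r)$, which gives (R2).

(c) Homogeneity gives $\sigma(u)\ge a|u|^p$ and $|w|\le C|u|^{p-1}$ for some $a,C>0$, and (R1) follows. Direct calculation gives $\Gamma_r=(1-1/p)(pr\sigma)^{-1/(p-1)}$. Thus (R2) holds iff $\sigma^{-1/(p-1)}$ is locally semiconvex away from $0$, that is, iff $\sigma$ is locally semiconcave there. A convex function is locally semiconcave iff it has a locally Lipschitz gradient [6].

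(d) For equal exponents, apply (a) and (c). If, say, $p_1>p_2$, take $u=(t,t^{p_1/p_2},0,\dots,0)$ and the subgradient $w$ with $w_j=0$ for $j>2$. Then $\langle w,u\rangle/(|w||u|)=O(t^{p_1/p_2-1})$ as $t\downarrow0$, so (R1) fails. □

The next lemma is the key estimate. When the direction of $u$ changes, a small change of its length makes the linearization error of $\sigma$ negligible to second order.

**LEMMA 3.1.** *Let $\sigma$ be regular, $0\ne u^k\to0$, $w^k\in\partial\sigma(u^k)$ and $w^k\to0$. Put $\rho_k=|u^k|$, $e^k=u^k/\rho_k$, $b_k=\langle w^k,e^k\rangle>0$ and*

$$D_k(u)=\big[\sigma(u)-\sigma(u^k)-\langle w^k,u-u^k\rangle\big]/b_k\ \ge0.$$

*Let $\zeta_k(v)$ be the unique minimizer of $\zeta\mapsto D_k(\zeta v)+\frac12(\zeta-\rho_k)^2$ over $R$. Then $\zeta_k$ is continuous, and there are $\eta_k\to0$ such that, for large $k$ and all $v$ in a neighborhood of $e^k$,*

$$D_k(\zeta_k(v)v)+\tfrac12(\zeta_k(v)-\rho_k)^2\le\eta_k|v-e^k|^2.\tag{7}$$

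*Proof.* The minimized function is jointly continuous and strongly convex in $\zeta$. Hence $\zeta_k$ is continuous, and clearly $\zeta_k(e^k)=\rho_k$.

We drop the index $k$ and put $q=w/b$. Then $\langle q,e\rangle=1$, and $|q|\le1/c$ by (R1). Define

$$G(v)=\sup_t\{t(1-\langle q,v\rangle)-D(tv)\}=\Gamma_{1/b}(v)-\rho+\sigma(u)/b.$$

Since $b_k\to0$, (R2) gives $\delta=\delta_k\to0$ such that $N(v)=G(v)+\delta|v-e|^2$ is convex for $|v-e|<\frac12$.

We first find a subgradient of $N$ at $e$. We have $N(e)=0$. The choice $t=\rho/\lambda$ gives $N(\lambda e)\ge\rho(1-\lambda)/\lambda$ for $\lambda$ near $1$. Hence $-\rho$ is a subgradient of the convex function $\lambda\mapsto N(\lambda e)$ at $1$. Therefore some $\xi\in\partial N(e)$ satisfies $\langle\xi,e\rangle=-\rho$.

If $\langle q,h\rangle=0$, then $G(e+h)\le0$, so $\langle\xi,h\rangle\le\delta|h|^2$ for all small such $h$. Thus $\xi$ is parallel to $q$, and $\xi=-\rho q$. This proves

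$$G(v)\ge\rho(1-\langle q,v\rangle)-\delta|v-e|^2,\qquad|v-e|<\tfrac12.\tag{8}$$

Now let $v$ be near $e$. Put $\zeta=\zeta_k(v)$, $\omega=\zeta-\rho$ and $\beta=\langle q,v\rangle-\omega$. As $v\to e$, we have $\omega\to0$ and $\beta\to1$. So we may assume that $\beta\ge\frac12$ and $|v/\beta-e|<\frac12$. The optimality condition for $\zeta$ says that $\zeta$ maximizes $t\mapsto-\omega t-D(tv)$. Consequently,

$$G(v/\beta)=\sup_t\{t(\beta-\langle q,v\rangle)-D(tv)\}=-\omega\zeta-D(\zeta v).$$

Applying (8) at $v/\beta$, we obtain

$$D(\zeta v)+\omega^2\le\rho\,\omega(1-\beta)/\beta+\delta|v/\beta-e|^2.$$

Here $|1-\beta|\le|v-e|/c+|\omega|$ and $|v/\beta-e|\le2(|v-e|+|1-\beta|)$. The right side is thus at most $C(\rho+\delta)(|v-e|^2+\omega^2)$, where $C$ depends only on $c$. Put $\eta_k=C(\rho_k+\delta_k)$. Then (7) holds as soon as $\eta_k\le\frac12$. □

### 3.2. CONVERGENCE ANALYSIS FOR REGULAR AUGMENTING FUNCTIONS

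From now on, $C$ denotes constants independent of $k$.

**LEMMA 3.2.** *Suppose that FEB holds at $\bar x$. Let $z\in X_0$ be near $\bar x$, and put $J=A(z)$.*

(a) *For each $d$ there is $d'$ with $\nabla g_j(z)d'=0$ for $j\in J$ and $|d'-d|\le\kappa\sum_{j\in J}|\nabla g_j(z)d|$.*

(b) *If $\nabla g_j(z)d=0$ for $j\in J$, there are $z_t\in X_J$ with $z_t=z+td+O(t^2)$ as $t\downarrow0$.*

*Proof.* Let $z_t$ be a point of $X_J$ nearest to $z+td$. For small $t>0$, (6) gives

$$|z_t-z-td|\le\kappa t\sum_{j\in J}|\nabla g_j(z)d|+O(t^2).$$

This proves (b). For (a), let $d'$ be a cluster point of $(z_t-z)/t$ and use $g_j(z_t)=g_j(z)=0$ for $j\in J$. □

**LEMMA 3.3.** *Suppose that FEB holds at $\bar x$. Let $z^k\to\bar x$, where $z^k$ is a local minimizer on $X_0$ of a function $\varphi_k$ that is $C^2$ near $z^k$. If $\nabla\varphi_k(z^k)\to\nabla f(\bar x)$ and $\nabla^2\varphi_k(z^k)\to\nabla^2f(\bar x)$, then WSOC holds at $\bar x$.*

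*Proof.* Each $\varphi_k$ is Lipschitz near $z^k$ with a common constant $C$. By exact penalization ([7], Proposition 2.4.3), $z^k$ locally minimizes $\varphi_k+C\operatorname{dist}(\cdot,X_0)$. By (6) with $J=E$, it locally minimizes $\varphi_k+C\kappa(\sum_E|g_j|+\sum_Ig_j^+)$.

Hence there are bounded $\mu^k\in\Lambda$, supported on $A(z^k)$, such that $L_k=\varphi_k+\langle\mu^k,g\rangle$ has zero gradient at $z^k$. Along a subsequence, $\mu^k$ tends to a Lagrange multiplier $\mu$.

Let $d\in S(\bar x)$. Lemma 3.2(a) gives $d^k\to d$ with $\nabla g_j(z^k)d^k=0$ for $j\in A(z^k)$. With $z_t$ from Lemma 3.2(b),

$$0\le\varphi_k(z_t)-\varphi_k(z^k)=L_k(z_t)-L_k(z^k)=\tfrac12t^2(d^k)^T\nabla^2L_k(z^k)d^k+o(t^2).$$

Dividing by $t^2$, letting $t\downarrow0$ and then $k\to\infty$, we obtain (1). □

Consider an admissible sequence whose limit satisfies FEB. By Lemma 2.1, $u^k\to0$. If $u^k=0$ infinitely often, then (4) shows that these $x^k$ are local minimizers of $f_k$ on $X_0$, and Lemma 3.3 gives WSOC.

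It remains to treat the case $\rho_k=|u^k|>0$. After passing to a subsequence, the set

$$J=\{j:g_j(x^k)+u_j^k=0\}$$

is independent of $k$, and $E\subset J\subset\bar A$. We have $|g_j(x^k)|=|u^k_j|$ for $j\in J$ and $g_j^+(x^k)\le|u^k_j|$ for $j\notin J$. So (6) gives

$$z^k\in X_J,\qquad|x^k-z^k|\le C\rho_k.\tag{9}$$

**LEMMA 3.4 (First-order condition).** *In this setting there are $w^k\in\partial\sigma(u^k)$ such that $\mu^k=y^k-r_kw^k$ belongs to $\Lambda$, is supported on $J$, and satisfies*

$$\nabla f_k(x^k)+\sum_j\mu_j^k\nabla g_j(x^k)=0,\tag{10}$$

$$r_k\langle w^k,u^k\rangle\le C\rho_k\,(1+r_k|w^k|\rho_k).\tag{11}$$

*Proof.* In (4), take $g(x)+u\in K$ as a new variable in place of $u$. Fermat's rule and the chain rule for the finite convex function $\sigma$ ([14], Theorems 10.1 and 10.6) give $w^k\in\partial\sigma(u^k)$ such that (10) holds and $\mu^k$ is normal to $K$ at $g(x^k)+u^k$. This yields the assertions on the signs and support of $\mu^k$.

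By Taylor's formula, (9) and (10),

$$r_k\langle w^k,u^k\rangle-\langle y^k,u^k\rangle=\langle\mu^k,g(x^k)-g(z^k)\rangle\le C\rho_k+C|\mu^k|\rho_k^2.$$

Since $\{y^k\}$ is bounded, (11) follows. □

For quadratic $\sigma$, boundedness of the multiplier estimates under an error bound was proved in [4]. In general we obtain it from (R1) and (11).

**THEOREM 3.1 (Convergence of second-order conditions).** *Let $\sigma$ be regular, and let $\bar x$ be the limit of an admissible sequence. If FEB holds at $\bar x$, then a Lagrange multiplier exists, and every Lagrange multiplier satisfies* (1).

*Proof.* Let $d\in S(\bar x)$, and take $z_t$ from Lemma 3.2(b) with $z=\bar x$. For every Lagrange multiplier $\mu$,

$$f(z_t)-f(\bar x)=\tfrac12t^2d^T\nabla^2L(\bar x,\mu)d+o(t^2).$$

The left side of (1) is therefore independent of $\mu$. So it suffices to prove WSOC, and we may work in the setting of Lemma 3.4.

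By (R1) and (11), $r_k|w^k|(c-C\rho_k)\le C$. Thus $\{r_kw^k\}$ is bounded, $w^k\to0$, and Lemma 3.1 applies. We may assume that $\mu^k\to\mu$. By (10), $\mu$ is a Lagrange multiplier.

Fix $d\in S(\bar x)$. Lemma 3.2(a) gives $d^k\to d$ with $\nabla g_j(z^k)d^k=0$ for $j\in J$. Put $\nu^k=(x^k-z^k)/\rho_k$, which is bounded by (9). For $(t,\zeta)$ near $(0,\rho_k)$, define

$$x(t,\zeta)=z^k+\zeta\nu^k+td^k,\qquad u_j(t,\zeta)=\begin{cases}-g_j(x(t,\zeta)),&j\in J,\\ \zeta e_j^k,&j\notin J.\end{cases}$$

At $(0,\rho_k)$ these equal $x^k$ and $u^k$, and nearby $g(x(t,\zeta))+u(t,\zeta)\in K$. Put $L_k=f_k+\langle\mu^k,g\rangle$. Since $\mu^k$ is supported on $J$, inequality (4) becomes

$$L_k(x(t,\zeta))-L_k(x^k)+r_kb_kD_k(u(t,\zeta))\ge0.\tag{12}$$

Let $v(t,\zeta)=u(t,\zeta)/\zeta$, so that $v(0,\rho_k)=e^k$. For $j\notin J$, $v_j$ is constant. For $j\in J$, its partial derivatives at $(0,\rho_k)$ are

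$$\partial_tv_j=-\frac{\nabla g_j(x^k)d^k}{\rho_k},\qquad\partial_\zeta v_j=\frac{g_j(x^k)-\nabla g_j(x^k)(x^k-z^k)}{\rho_k^2}.$$

Both are bounded in $k$, by (9) and the equalities $\nabla g_j(z^k)d^k=0$ and $g_j(z^k)=0$. Hence there is $M$, independent of $k$, such that near $(0,\rho_k)$

$$|v(t,\zeta)-e^k|\le M(|t|+|\zeta-\rho_k|).$$

Fix $k$ so large that $8M^2\eta_k\le1$, and let $t>0$ be small. If $|\zeta-\rho_k|\le t$, then $|v(t,\zeta)-e^k|\le2Mt$. By (7), the continuous map $\zeta\mapsto\zeta_k(v(t,\zeta))$ therefore sends $[\rho_k-t,\rho_k+t]$ into itself. Let $\zeta(t)$ be a fixed point, and put $\lambda(t)=(\zeta(t)-\rho_k)/t$. Then (7) gives

$$D_k(u(t,\zeta(t)))\le4M^2\eta_kt^2,\qquad\lambda(t)^2\le8M^2\eta_k.$$

Also, $x(t,\zeta(t))=x^k+t(d^k+\lambda(t)\nu^k)$, and $\nabla L_k(x^k)=0$ by (10). Divide (12) by $t^2$ and let $t\downarrow0$ along a sequence on which $\lambda(t)$ converges to some $\lambda_k$. We get

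$$\tfrac12(d^k+\lambda_k\nu^k)^T\nabla^2L_k(x^k)(d^k+\lambda_k\nu^k)\ge-4M^2\eta_kr_kb_k.$$

As $k\to\infty$, we have $\eta_k\to0$ and $\lambda_k\to0$, while $r_kb_k\le r_k|w^k|$ stays bounded. In the limit we obtain (1). □

### 3.3. A NECESSARY AND SUFFICIENT CONDITION

We shall use a standard interpolation. Suppose that $|\xi^k-\bar\xi|\le2^{-k^2}$. Let $\chi$ be a $C^\infty$ function supported in $(\frac34,\frac54)$ and equal to $1$ near $1$. Then

$$\xi(s)=\bar\xi+\sum_k\chi(2^ks)(\xi^k-\bar\xi)\tag{13}$$

is a $C^\infty$ curve with $\xi(0)=\bar\xi$, and $\xi(s)=\xi^k$ for $s$ near $2^{-k}$. Every bounded sequence has a subsequence to which this applies.

**THEOREM 3.2.** *For a finite convex augmenting function $\sigma$ on $R^m$, the following statements are equivalent:*

(a) *$\sigma$ is regular;*

(b) *$\sigma$ has the $C^2$ convergence property;*

(c) *for every $C^2$ program in three variables with $m$ equality constraints and no inequalities, WSOC holds at each feasible point that satisfies FEB and is a limit of local minimizers of $l(\cdot,0,r_k)$ with $r_k\to+\infty$.*

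*Proof.* Theorem 3.1 gives (a) ⇒ (b), and (b) ⇒ (c) is immediate. We show that (c) fails if $\sigma$ is not regular. Note that $l(x,0,r)=f(x)+r\sigma(-g(x))$ when $m_1=0$.

*Case 1: (R1) fails.* There are $0\ne u^k\to0$ and $w^k\in\partial\sigma(u^k)$ such that, with $\rho_k=|u^k|$, $e^k=u^k/\rho_k$ and $n^k=w^k/|w^k|$,

$$0<c_k:=\langle n^k,e^k\rangle\to0.$$

Since $\{w^k\}$ is bounded, $r_k:=1/(c_k|w^k|)\to+\infty$. Pass to a subsequence such that $\rho_k\le2^{-k-3}$, $c_k\le2^{-k}$, and (13) yields a curve $v(\cdot)$ through the $e^k$. Then $|v(0)|=1$.

Put $x^k=(2^{-k},0,\rho_k)$. Let $\psi$ be a $C^\infty$ function on $R^3$, equal to $1$ near $0$ and supported in the ball of radius $\frac12$. Define

$$h(x)=\sum_k2c_k\,x_2^2\,\psi\big((x-x^k)/\rho_k\big)\,n^k.$$

The terms have disjoint supports, which miss the plane $x_3=0$. The $C^2$ norm of the $k$th term is $O(c_k)$. Hence $h$ is $C^2$, and it vanishes on that plane together with its first and second derivatives. Consider

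$$f(x)=-x_3-x_2^2,\qquad g(x)=-x_3v(x_1)-h(x).$$

The plane $x_3=0$ is feasible, and $|g(x)|\ge|x_3|/2$ near $0$. So FEB holds at $0$. The vector $d=(0,1,0)$ lies in $S(0)$, and $d^T\nabla^2L(0,\mu)d=-2$ for every $\mu$. So WSOC fails at $0$.

For $x$ near $x^k$, however, the subgradient inequality gives

$$\begin{aligned}l(x,0,r_k)&=-x_3-x_2^2+r_k\sigma(x_3e^k+2c_kx_2^2n^k)\\&\ge-x_3-x_2^2+r_k\sigma(u^k)+(x_3-\rho_k)+2x_2^2\\&=l(x^k,0,r_k)+x_2^2.\end{aligned}$$

Thus the $x^k$ are local minimizers tending to $0$, and (c) fails.

*Case 2: (R1) holds and (R2) fails.* There are $\delta>0$ and $r_k\to+\infty$ such that the continuous function $\Gamma_{r_k}+\delta|\cdot|^2$ exceeds its chord on some segment in the annulus $\frac12<|v|<\frac32$. Let $v^k$ be a point where the excess is largest, and let $\tau^k$ be a unit direction of the segment. Then, for some $\alpha_k\in R$ and all small $|s|$,

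$$\Gamma_{r_k}(v^k+s\tau^k)\le\Gamma_{r_k}(v^k)+\alpha_ks-\delta s^2.\tag{14}$$

Let $t_k$ attain the supremum defining $\Gamma_{r_k}(v^k)$, so that $t_k\to0$. Since $\Gamma_{r_k}\ge0$, (14) forces $\Gamma_{r_k}(v^k)>0$, and hence $t_k>0$. By (14), $(0,t_k)$ locally minimizes

$$(s,t)\mapsto-t+\alpha_ks-\delta s^2+r_k\sigma\big(t(v^k+s\tau^k)\big).\tag{15}$$

Therefore some $w^k\in\partial\sigma(t_kv^k)$ satisfies

$$r_k\langle w^k,v^k\rangle=1,\qquad\alpha_k=-r_kt_k\langle w^k,\tau^k\rangle.$$

By (R1), $r_k|w^k|\le2/c$ for large $k$. It follows that $\alpha_k\to0$.

After passing to a subsequence, (13) yields a curve $(v(\cdot),\tau(\cdot),\alpha(\cdot))$ through the points $(v^k,\tau^k,\alpha_k)$, with $|v(0)|\ge\frac12$ and $\alpha(0)=0$. Consider the $C^\infty$ program with

$$f(x)=-x_3+\alpha(x_1)x_2-\delta x_2^2,\qquad g(x)=-x_3\big(v(x_1)+x_2\tau(x_1)\big).$$

The plane $x_3=0$ is feasible, and $|g(x)|\ge|x_3|/4$ near $0$. So FEB holds at $0$. For $d=(0,1,0)\in S(0)$ and every $\mu$, we have $d^T\nabla^2L(0,\mu)d=-2\delta$. So WSOC fails at $0$.

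Near $x^k=(2^{-k},0,t_k)$, the function $l(\cdot,0,r_k)$ does not depend on $x_1$ and equals (15) at $(s,t)=(x_2,x_3)$. Thus the $x^k$ are local minimizers tending to $0$, and (c) fails. □

*Remark 3.1.* Theorem 3.2 concerns all divisions of the $m$ constraints into equalities and inequalities. For an individual program, regularity need not be necessary, as Theorem 2.1 shows.

### 3.4. CONVERGENCE ANALYSIS FOR SMOOTHER PROGRAMS

Case 2 above used $C^\infty$ data, but Case 1 used data that are only $C^2$. For smoother programs, (R1) can indeed be relaxed.

**THEOREM 3.3.** *Let $m\ge2$ and $\sigma(u)=\sum_j|u_j|^{p_j}$ with $p_j\ge1$. Put $p=\min_jp_j$ and $P=\max_jp_j$.*

(a) *$\sigma$ has the $C^2$ convergence property iff $P=1$ or $P=p\ge2$.*

(b) *$\sigma$ has the $C^3$ convergence property iff $P=1$, or $p\ge2$ and $P<\frac32p$. In all other cases, the property fails for a program with quadratic data in two variables.*

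*Proof.* Part (a), and the case $P=1$ of (b), follow from Theorem 3.2 and Proposition 3.1(d).

Suppose that $p\ge2$, $P<\frac32p$ and the data are $C^3$. As before, we may work in the setting of Lemma 3.4. Put $s_k=\sigma(u^k)$, so that $0<s_k\to0$. For large $k$, the bounds $|u_j^k|\le s_k^{1/p_j}$ give

$$\rho_k\le Cs_k^{1/P},\qquad|w^k|\le Cs_k^{1-1/p},\qquad\|\nabla^2\sigma(u^k)\|\le Cs_k^{1-2/p}.$$

Since $\langle w^k,u^k\rangle\ge s_k$, (11) yields

$$r_ks_k\le Cs_k^{1/P}+C(r_ks_k)\,s_k^{2/P-1/p}.$$

The last exponent is positive, so $r_ks_k\le Cs_k^{1/P}$ for large $k$. Consequently,

$$r_k|w^k|\rho_k\le Cs_k^{2/P-1/p}\to0,\qquad r_k\|\nabla^2\sigma(u^k)\|\rho_k^2\le Cs_k^{3/P-2/p}\to0.\tag{16}$$

Put $\Delta^k=x^k-z^k$. Define $U^k_j(x)=g_j(x)-g_j(x+\Delta^k)$ for $j\in J$, and $U^k_j(x)=u_j^k$ for $j\notin J$. Then $U^k(z^k)=u^k$, and $g(x+\Delta^k)+U^k(x)\in K$ for all $x\in X_0$ near $z^k$. By (4), $z^k$ is a local minimizer on $X_0$ of the $C^2$ function

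$$\varphi_k(x)=f_k(x+\Delta^k)-\langle y^k,U^k(x)\rangle+r_k\sigma(U^k(x)).$$

As $g$ is $C^3$, the first and second derivatives of $U^k$ at $z^k$ are $O(\rho_k)$. By (16), $\nabla\varphi_k(z^k)\to\nabla f(\bar x)$ and $\nabla^2\varphi_k(z^k)\to\nabla^2f(\bar x)$. Lemma 3.3 gives WSOC.

For the converse, let $P>1$, and number the indices so that $p_1=P$ and $p_2=p$. For $\delta>0$, consider the equality constrained program with

$$f(x)=-x_2-\delta x_1^2,\qquad g(x)=(-x_2,\,-x_1x_2,\,0,\dots,0).$$

At $0$, FEB holds, and (1) fails for $d=(1,0)$ and every $\mu$. We have

$$l(x,0,r)=-x_2+r|x_2|^P+r|x_1x_2|^p-\delta x_1^2.$$

If $p<2$, then $r|x_1x_2|^p\ge\delta x_1^2$ near the point $(0,(rP)^{-1/(P-1)})$. This point is therefore a local minimizer, and it tends to $0$ as $r\to+\infty$.

If $P\ge\frac32p$, let $0<\theta\le1$ and substitute $r=\theta^{1-P}$, $x_1=\theta^{P/p-1}\xi_1$, $x_2=\theta\xi_2$. Then

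$$l(x,0,r)/\theta=\big[-\xi_2+|\xi_2|^P+|\xi_1\xi_2|^p\big]-\delta\,\theta^{2P/p-3}\xi_1^2.$$

The bracket has a strict local minimum at $(0,P^{-1/(P-1)})$, and $\theta^{2P/p-3}\le1$. For a sufficiently small fixed $\delta$, the whole expression therefore has a local minimizer inside a fixed disc around that point, for every $\theta$. As $\theta\downarrow0$, we have $r\to+\infty$, and the corresponding local minimizers of $l(\cdot,0,r)$ tend to $0$. □

## 4. Conclusions

We studied feasible limits of approximate second-order points of augmented Lagrangian problems, with bounded multiplier parameters and penalty parameters tending to infinity. Under LICQ, these limits satisfy the weak second-order condition for every convex augmenting function and for both kinds of constraints. Under the facial error bound, the same conclusion holds for all $C^2$ programs exactly when the finite convex augmenting function is regular.

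For $C^3$ programs, we determined the corresponding class only among sums of powers, where the ratio $3/2$ of the extreme exponents is the threshold. A characterization of general convex augmenting functions for $C^3$ programs remains open.
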